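# The Exact Limit of Linear Robust Control When Other Subsystems Share the Plant's Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear plant with measured state, whose matrices are affine in $p$ unknown parameters that lie in a polytope. Adaptive schemes learn from other subsystems that depend on the same parameters. We ask what such subsystems are worth to a linear controller that learns nothing. For constant parameters, we show that the best decay rate, over all additional subsystems and all linear controllers, is given exactly by a Hautus test along the complexified ellipses of the polytope. A static gain achieves every slower rate, provided it can measure and actuate sufficiently many generic scalar subsystems that decay faster than that rate on their own. The improvement over the isolated plant can be unbounded. For arbitrarily varying parameters, the best linear rate is within a factor $\sqrt{p+1}$ of the best nonlinear one, and the two agree for every plant if and only if the polytope is a simplex. For the 5-link chain of Ho and Doyle, the constant-parameter rate is $0.874\ldots$. We do not bound gains or transients.

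## I. INTRODUCTION

The subsystems of a large network often depend on the same few unknown parameters. Ho and Doyle [1] built an adaptive scheme on this observation. Subsystems exchange constraints on the parameters and redesign a *System Level Synthesis* (SLS) controller [2] for the polytope that remains. Stability is guaranteed when the initial polytope is *strongly stabilizable*, meaning that one fixed SLS controller has a robustness margin below one. Later work handled large uncertainty by chasing consistent models [3], [4].

These controllers are nonlinear for good reason. A compact set of stabilizable plants can require nonlinear dynamic feedback [5], and nonlinear feedback can beat linear feedback under time-varying uncertainty [6]. To our knowledge, the limit of linear feedback under constant real parametric uncertainty is known exactly only for special structures, such as an uncertain gain [7], rank-one uncertainty [8], or a segment of coprime factors [9].

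In [1], sharing serves only to learn. We will ask whether it also helps a fixed linear controller, and by how much. Such a controller cannot compute the parameters, but it can send a signal through another subsystem and get it back multiplied by them. We call these other subsystems *companions*. Our contribution has three parts:

- With enough generic, sufficiently stable scalar companions, a static gain approaches the best rate of any linear controller with any companions (Thm. V.1).
- For constant parameters this rate has an exact formula, for any number of states, inputs and parameters (Thm. VI.1). For an isolated plant, the formula is a lower bound for all linear time-varying controllers.
- For parameters that vary arbitrarily in a simplex, this rate equals the nonlinear optimum (Thm. VII.1). This gives a converse to the robustness test of [1], once companions and a free choice of norm are allowed.

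Several ingredients are borrowed. The closest idea is Miller's [10], whose continuous-time linear periodic controllers probe the plant itself to build parameter-dependent signals. Controllers that contain a copy of the parameter block are standard in gain scheduling [11], where the parameter is measured. Pointwise rank tests for systems over Banach algebras go back at least to [12]. The role of ellipses in the pluripotential theory of convex bodies is established in [13]. In (Sec. VII) we run a nonlinear law on basis vectors along a tree of vertices, as in [14].

## II. A MOTIVATIONAL EXAMPLE: A PLANT WITH ONE COMPANION

Let $\alpha\in[-L,L]$ be constant and consider
$$x^1_{t+1}=x^2_t,\qquad x^2_{t+1}=\alpha x^1_t+u_t. \tag{1}$$
Apply any linear controller, possibly time-varying, and start from $x_0=(1,0)$. By induction, all signals up to time $2k$ are polynomials in $\alpha$ of degree at most $k$. Since $x^1_{2k+2}=\alpha x^1_{2k}+u_{2k}$, the polynomial $x^1_{2k}$ is monic of degree $k$. Chebyshev's bound for monic polynomials gives
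$$\max_{|\alpha|\le L}|x^1_{2k}|\ge 2(L/2)^k,\qquad k\geq 1.$$
Hence no linear controller has a uniform decay rate below $\sqrt{L/2}$, and none robustly stabilizes (1) for $L\ge2$. The same argument applies to any number of jointly controlled copies of (1).

Now suppose that the network also contains $y_{t+1}=\alpha v_t$, and set
$$v_t=x^2_t,\qquad u_t=-y_t.$$
Then $y_t=\alpha x^1_t$ for $t\ge1$, and all states vanish for $t\geq 3$. One static gain is deadbeat for every real $\alpha$. We will determine how far this effect goes.

## III. PROBLEM STATEMENT

Let $\mathcal P\subset\mathbb R^p$, $p\ge1$, be a polytope with nonempty interior. The *plant* is
$$x_{t+1}=A(\alpha(t))x_t+B(\alpha(t))u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m, \tag{2}$$
where, with the convention $\alpha_0=1$,
$$A(\alpha)=\sum_{s=0}^p\alpha_s\mathcal A_s,\qquad B(\alpha)=\sum_{s=0}^p\alpha_s\mathcal B_s .$$
Every network of [1] has this form, in coordinates on the affine hull of its parameter set. The sequence $\alpha(\cdot)$ belongs to a class $\mathcal S$, which is either $\mathcal S_c$, the constant sequences in $\mathcal P$, or $\mathcal S_v$, all sequences in $\mathcal P$. We write $\|\cdot\|$ for the $\infty$-norm and its induced norm.

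A *companion* is a finite-dimensional system
$$y_{t+1}=F(\alpha(t))y_t+G(\alpha(t))v_t$$
with $F$ and $G$ affine. It is not physically coupled to the plant, and it may be absent. A *linear controller* is a law $(u_t,v_t)=\sum_{k\le t}K_{t,k}(x_k,y_k)$ whose matrices do not depend on $\alpha$. It is a *static gain* if $(u_t,v_t)=K(x_t,y_t)$.

**Definition III.1.** A closed loop has *rate* $\rho>0$ if, for some $C$,
$$\|(x_t,y_t)\|\le C\rho^t\|(x_0,y_0)\|$$
for all $t$, all initial states and all $\alpha(\cdot)\in\mathcal S$.

**Remark 1.** Both classes $\mathcal S$ are shift-invariant. A static gain with a rate below one therefore has a finite peak-to-peak gain from disturbances and measurement noise, and we omit these signals.

In practice, companions are supplied by the network rather than designed. We model the supply as a sequence of scalar subsystems
$$\eta^j_{t+1}=a_j(\alpha(t))\eta^j_t+b_j(\alpha(t))v^j_t,\qquad j=1,2,\dots, \tag{3}$$
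and identify each pair of affine functions $(a_j,b_j)$ with a point of $\mathbb R^{2p+2}$.

**Definition III.2.** The sequence (3) is *$\rho$-rich* if $\max_{\mathcal P}|a_j|<\rho$ for all $j$, and the closure of $\{(a_j,b_j)\}$ has nonempty interior.

**Remark 2.** Independent uniform samples from any ball, however small, inside $\{\max_{\mathcal P}|a|<\rho\}$ are almost surely $\rho$-rich.

### A. Main Goal

Let $\rho_{\mathcal S}$ be the infimum of the rates over all companions and all linear controllers, and denote its two instances by $\rho_c$ and $\rho_v$. We want to compute these numbers, and to approach them using only a static gain and a given rich sequence.

## IV. OUTLINE OF THE APPROACH

### A. Ansatz: SLS Responses That Depend on the Parameter

With indices starting at zero and $R_0=I$, the fixed controllers of [1] are
$$\hat\delta_t=x_t-\sum_{k=1}^{T-1}R_k\hat\delta_{t-k},\qquad u_t=\sum_{k=0}^{T-1}M_k\hat\delta_{t-k}. \tag{4}$$
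Their margin is the maximum over $\mathcal P$ of $\sum_{k<T}\|R_{k+1}-AR_k-BM_k\|$, with $R_T$ read as zero. Any norm with a polytopic unit ball may be used. In the $1$- and $\infty$-norms this margin gains nothing from companions, because the plant's diagonal blocks of $R_k$ and $M_k$ have a margin that is no larger.

We will keep the form (4), but let the coefficients at lag $k$ contain $k$ factors of the parameter. For a word $\sigma=s_1\cdots s_k$ over $\{0,\dots,p\}$, put
$$\alpha^\sigma=\alpha_{s_1}(0)\cdots\alpha_{s_k}(k-1).$$
Given matrices $M_\sigma\in\mathbb R^{m\times n}$ for $|\sigma|<T$, define
$$R_\emptyset=I,\qquad R_{\sigma s}=\mathcal A_sR_\sigma+\mathcal B_sM_\sigma, \tag{5}$$
$$R_k(\alpha)=\sum_{|\sigma|=k}\alpha^\sigma R_\sigma,\qquad M_k(\alpha)=\sum_{|\sigma|=k}\alpha^\sigma M_\sigma .$$
Then $R_{k+1}=A(\alpha(k))R_k+B(\alpha(k))M_k$. The function $M_k$ ranges over all *multi-affine* functions of $\alpha(0),\dots,\alpha(k-1)$, that is, functions affine in each argument separately. On $\mathcal S_c$ it ranges over all polynomials of degree at most $k$.

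Only the last term of the margin remains, and its best value is
$$\lambda_T=\inf_{(M_\sigma)}\ \sup_{\alpha(\cdot)\in\mathcal S}\|R_T(\alpha)\|. \tag{6}$$
This is a convex problem. The next section shows that it determines $\rho_{\mathcal S}$, and the two sections after it evaluate the result.

## V. REALIZING THE RESPONSES THROUGH COMPANIONS

We first check that the ansatz loses nothing.

**Lemma V.1.** For any companion and linear controller with $y_0=0$, the input $u_k$ is linear in $x_0$ and multi-affine in $\alpha(0),\dots,\alpha(k-1)$. If the closed loop has rate $\rho$, then $\lambda_T\le C\rho^T$ for all $T$.

*Proof.* Suppose that the states up to time $k$ have the stated form. Then so do $u_k$ and $v_k$, and the next states are in addition affine in $\alpha(k)$. This proves the first claim by induction. Thus $u_k=M_k(\alpha)x_0$ for some $(M_\sigma)$, and $x_T=R_T(\alpha)x_0$. ∎

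Call the scalar companion $y_{t+1}=\alpha_s(t)v_t$ a *multiplier* of type $s$. Type $0$ is a unit delay.

**Lemma V.2.** If $r>\lambda_T^{1/T}$, then a static gain achieves rate $r$ with finitely many multipliers.

*Proof.* Choose $(M_\sigma)$ with $\sup_{\mathcal S}\|R_T\|\le r^T$. For each word with $1\le|\sigma|<T$, take $n$ multipliers whose type is the last letter of $\sigma$, and call their state $y^\sigma\in\mathbb R^n$. Write $y^\emptyset=\hat\delta$ and connect them by
$$\hat\delta_t=x_t-\sum_{1\le|\sigma|<T}R_\sigma y^\sigma_t,\qquad u_t=\sum_{|\sigma|<T}M_\sigma y^\sigma_t,\qquad y^{\sigma s}_{t+1}=\alpha_s(t)y^\sigma_t .$$
All inputs are fixed linear functions of the current states. Since $x_t=\sum_{|\sigma|<T}R_\sigma y^\sigma_t$, equation (5) gives
$$x_{t+1}=\sum_{|\sigma|<T}\sum_{s=0}^p R_{\sigma s}\,\alpha_s(t)y^\sigma_t .$$
The terms with $|\sigma|<T-1$ are exactly those subtracted in forming $\hat\delta_{t+1}$. Moreover, for $t\ge k=|\sigma|$,
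$$y^\sigma_t=\alpha_{s_1}(t-k)\cdots\alpha_{s_k}(t-1)\,\hat\delta_{t-k}. \tag{7}$$
Hence, for $t\ge T$,
$$\hat\delta_t=R_T\big(\alpha(t-T),\dots,\alpha(t-1)\big)\hat\delta_{t-T},$$
so $\|\hat\delta_t\|\le r^T\|\hat\delta_{t-T}\|$. The first $T$ states are bounded by a constant times the initial state. The rate carries over to $y$ by (7), and then to $x$. ∎

Next we build multipliers out of a rich sequence. Let $\mathcal X$ be the Banach space of sequences $g=(g_k)_{k\ge1}$ of continuous functions $g_k:\mathcal P^k\to\mathbb C$ with
$$\|g\|_{\mathcal X}=\sum_{k\ge1}\rho^{-k}\max|g_k|<\infty .$$
Such a kernel acts on signals by
$$(g*v)_t=\sum_{k=1}^t g_k\big(\alpha(t-k),\dots,\alpha(t-1)\big)v_{t-k},$$
and satisfies
$$\rho^{-t}|(g*v)_t|\le\|g\|_{\mathcal X}\max_{k\le t}\rho^{-k}|v_k|. \tag{8}$$
The scalar subsystem $(a,b)$ has the kernel
$$g^{a,b}_k(\beta_1,\dots,\beta_k)=b(\beta_1)a(\beta_2)\cdots a(\beta_k).$$
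A multiplier of type $s$ has the kernel $g^{0,\alpha_s}$.

**Lemma V.3.** If (3) is $\rho$-rich, then for every $j_0$ and $s$, the kernel $g^{0,\alpha_s}$ lies in the closed real span of $\{g^{a_j,b_j}:j\ge j_0\}$.

*Proof.* Let a bounded linear functional $\Phi$ on $\mathcal X$ vanish on these kernels. Consider $(a,b)\mapsto\Phi(g^{a,b})$ on the convex open set
$$\{(a,b)\in\mathbb C^{2p+2}:\max_{\mathcal P}|a|<\rho\}.$$
It is a locally uniform limit of polynomials, so it is holomorphic. Deleting finitely many terms preserves richness, so the function vanishes on a nonempty open subset of $\mathbb R^{2p+2}$. It therefore vanishes identically, and $\Phi(g^{0,\alpha_s})=0$.

By the Hahn–Banach theorem, $g^{0,\alpha_s}$ lies in the closed complex span. All kernels involved are real, so we may take real parts of the coefficients. ∎

**Theorem V.1.** For $\mathcal S=\mathcal S_c$ and for $\mathcal S=\mathcal S_v$,
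$$\rho_{\mathcal S}=\inf_{T\ge1}\lambda_T^{1/T}.$$
If $\rho>\rho_{\mathcal S}$ and (3) is $\rho$-rich, then for all large $N$, a static gain on the plant and the first $N$ subsystems (3) has a rate smaller than $\rho$.

*Proof.* The formula follows from (Lem. V.1) and (Lem. V.2).

For the second claim, the terms of (3) in a suitable small ball form a $\rho'$-rich sequence for some $\rho'\in(\rho_{\mathcal S},\rho)$. Unused companions get zero input, and each then has a rate smaller than $\rho$. After renaming $\rho'$ as $\rho$, it suffices to achieve rate $\rho$.

Fix $r\in(\rho_{\mathcal S},\rho)$ and take the gain $K$ of (Lem. V.2). Its closed loop $X_{t+1}=\Gamma(\alpha(t))X_t$ has $k$-step transition matrices bounded by $C_0r^k$. Choose $\varepsilon>0$ with
$$\frac{C_0\|K\|\varepsilon}{1-r/\rho}\le\frac12 .$$
Number the scalar multipliers by $i$, and let $s_i$ be their types. By (Lem. V.3), there are disjoint finite sets $J_i$ and reals $\kappa_j$ such that
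$$h^i=\sum_{j\in J_i}\kappa_jg^{a_j,b_j}-g^{0,\alpha_{s_i}}$$
has $\|h^i\|_{\mathcal X}\le\varepsilon$.

Now define $y^i=\sum_{j\in J_i}\kappa_j\eta^j$, $X=(x,y)$ and $(u,v)=KX$, and feed $v^i$ to every companion in $J_i$. This is a static gain. It gives $X_t=\Gamma(\alpha(t-1))X_{t-1}+(0,e_t)$, where $e^i_t$ is $(h^i*v^i)_t$ plus a combination of the free responses of the companions.

Let $S_t=\max_{k\le t}\rho^{-k}\|X_k\|$. By (8), there is a constant $C_1$ with $\rho^{-t}\|e_t\|\le\varepsilon\|K\|S_t+C_1\|\eta_0\|$. Variation of constants yields
$$S_t\le C_0\|X_0\|+\frac{C_0}{1-r/\rho}\big(\varepsilon\|K\|S_t+C_1\|\eta_0\|\big).$$
By the choice of $\varepsilon$, $S_t$ is at most a constant times $\|(x_0,\eta_0)\|$. Applying (8) to $g^{a_j,b_j}$ gives the same kind of bound for each $\rho^{-t}|\eta^j_t|$. ∎

## VI. CONSTANT PARAMETERS: A HAUTUS TEST ON ELLIPSES

Call $(c,\xi)\in\mathbb R^p\times\mathbb C^p$ an *ellipse of $\mathcal P$* if
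$$c+\xi\bar\omega+\bar\xi\omega\in\mathcal P\qquad\text{for all }|\omega|=1.$$
Segments and points are included. If $\mathcal P=\{\alpha:h_i^\top\alpha\le d_i\}$, the condition reads $h_i^\top c+2|h_i^\top\xi|\le d_i$ for all $i$. Define the compact set
$$\hat{\mathcal P}=\big\{(\mu,\ \xi+\mu c+\mu^2\bar\xi)\ :\ \mu\in\mathbb C,\ |\mu|\le1,\ (c,\xi)\text{ an ellipse of }\mathcal P\big\}. \tag{9}$$
For $\theta\in\mathbb C^{p+1}$, write $A[\theta]=\sum_{s=0}^p\theta_s\mathcal A_s$ and $B[\theta]=\sum_{s=0}^p\theta_s\mathcal B_s$.

The next lemma is a homogeneous form of the description of Siciak's extremal function by ellipses [13]. We include a direct proof.

**Lemma VI.1.** Let $\theta\in\mathbb C^{p+1}$. If $|h(\theta)|\le\max_{\alpha\in\mathcal P}|h(1,\alpha)|$ for every homogeneous complex polynomial $h$, then $\theta\in\hat{\mathcal P}$.

*Proof.* Let $\mathcal K=\{\omega(1,\alpha):|\omega|=1,\ \alpha\in\mathcal P\}$. The homogeneous parts of a polynomial $f$ are its Fourier coefficients in $\omega$, so they are bounded on $\mathcal K$ by $\max_{\mathcal K}|f|$. Thus $|f(\theta)|\le(\deg f+1)\max_{\mathcal K}|f|$. Applying this to the powers of $f$ gives $|f(\theta)|\le\max_{\mathcal K}|f|$.

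Evaluation at $\theta$ therefore has norm one, and it maps $1$ to $1$. By the Hahn–Banach and Riesz theorems, it is the expectation under a probability measure on $\mathcal K$. With $\theta=(\mu,\beta)$, every polynomial $\psi$ in one variable satisfies
$$\mathbb E\,\psi(\omega)=\psi(\mu),\qquad \mathbb E[\psi(\omega)\,\omega\alpha]=\psi(\mu)\beta. \tag{10}$$
In particular $|\mu|\le1$. If $|\mu|=1$, then $\omega=\mu$ almost surely, and we take $c=\mathbb E\alpha$ and $\xi=0$.

If $|\mu|<1$, the first identity shows that $\omega$ has the Poisson density $(1-|\mu|^2)/|\omega-\mu|^2$ with respect to normalized arc length. By convexity, $\gamma(\omega)=\mathbb E[\alpha\mid\omega]$ lies in $\mathcal P$ almost everywhere. For $k\ge2$, take
$$\psi(\omega)=\omega^{k-2}(\omega-\mu)(1-\bar\mu\omega).$$
Then $\psi(\mu)=0$, and $\omega\psi(\omega)=\omega^k|\omega-\mu|^2$ on the circle. The second identity in (10) says that the Fourier coefficient of $\gamma$ of order $-k$ vanishes.

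Since $\gamma$ is real, it follows that $\gamma(\omega)=c+\xi\bar\omega+\bar\xi\omega$ almost everywhere. As $\mathcal P$ is closed, $(c,\xi)$ is an ellipse of $\mathcal P$. Finally, $\beta=\mathbb E[\omega\gamma(\omega)]=\xi+\mu c+\mu^2\bar\xi$. ∎

**Theorem VI.1.** For every plant (2), the best linear rate with companions under constant parameters is
$$\boxed{\ \rho_c=\max\Big\{|z|\ :\ z\in\mathbb C,\ \theta\in\hat{\mathcal P},\ \operatorname{rank}\big[\,zI-A[\theta]\ \ \ B[\theta]\,\big]<n\Big\}.\ } \tag{11}$$

*Proof.* Denote the right side by $\rho_H$. The maximum exists, because the admissible pairs $(z,\theta)$ form a compact set that contains $(0,0)$.

*Lower bound.* Fix $(M_\sigma)$ and put $R_k[\theta]=\sum_{|\sigma|=k}\theta_{s_1}\cdots\theta_{s_k}R_\sigma$. Define $M_k[\theta]$ in the same way. By (5),
$$R_{k+1}[\theta]=A[\theta]R_k[\theta]+B[\theta]M_k[\theta].$$
Fix an ellipse, and let $\theta(\mu)$ be the point in (9). For $|\mu|=1$ we have $\theta(\mu)=\mu(1,\alpha)$ with $\alpha\in\mathcal P$. Homogeneity and the maximum principle give
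$$\|R_T[\theta(\mu)]\|\le\max_{\alpha\in\mathcal P}\|R_T(\alpha)\|,\qquad|\mu|\le1 .$$
If the rank drops at $(z,\theta)$, some row vector $\varphi\ne0$ satisfies $\varphi A[\theta]=z\varphi$ and $\varphi B[\theta]=0$. Then $\varphi R_T[\theta]=z^T\varphi$, so $|z|^T\le\|R_T[\theta]\|$. Hence $\lambda_T\ge\rho_H^T$ for every $T$.

*Upper bound.* Fix $r>\rho_H$. Let $\mathfrak A$ consist of the formal series $f=\sum_{k\ge0}\zeta^kf_k$, where $f_k$ is a complex polynomial in $\alpha$ of degree at most $k$, such that
$$\|f\|_{\mathfrak A}=\sum_k r^{-k}\max_{\mathcal P}|f_k|<\infty .$$
This is a commutative unital Banach algebra. Its maximal ideals are the kernels of its characters, and characters have norm one [15, Ch. 10–11].

For a character $\chi$, set $\theta_s=r\chi(\zeta\alpha_s)$ for $0\le s\le p$. If $h$ is homogeneous of degree $k$, then
$$|h(\theta)|=r^k\big|\chi(\zeta^kh(1,\alpha))\big|\le\max_{\mathcal P}|h(1,\alpha)| .$$
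Thus $\theta\in\hat{\mathcal P}$ by (Lem. VI.1). Now consider
$$W=\big[\,I-\zeta A(\alpha)\quad -\zeta B(\alpha)\,\big].$$
The matrix $\chi(W)=r^{-1}[\,rI-A[\theta]\ \ -B[\theta]\,]$ has rank $n$, because $r>\rho_H$. So no maximal ideal contains all the $n\times n$ minors $d_J$ of $W$, and $\sum_Jg_Jd_J=1$ for some $g_J\in\mathfrak A$.

Padding adjugates with zero rows gives matrices $Z_J$ with $WZ_J=d_JI$. Then $Z=\sum_Jg_JZ_J$ satisfies $WZ=I$. Since $W$ is real, we may take $Z$ real. Write
$$Z=\sum_k\zeta^k\begin{bmatrix}R_k\\ M_k\end{bmatrix}.$$
Comparing coefficients gives $R_0=I$ and $R_{k+1}=AR_k+BM_k$, with $\deg M_k\le k$. These responses are admissible in (6). Since the entries of $Z$ lie in $\mathfrak A$, we have $\max_{\mathcal P}\|R_T\|\le Cr^T$.

Together, the two bounds give $\lambda_T^{1/T}\to\rho_H$, and (Thm. V.1) yields $\rho_c=\rho_H$. ∎

**Remark 3.** For $\mu\ne0$, the test takes the uncontrollable eigenvalues of the plant at the complex parameter $\xi/\mu+c+\bar\xi\mu$ and discounts them by $|\mu|$. The points with $\mu=0$ represent parameters at infinity. In (1), every finite parameter is controllable and $A[\theta]$ is nilpotent at infinity, so $\rho_c=0$.

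Combining the two theorems settles the question of stabilization.

**Corollary VI.1.** Let $\alpha$ be constant and let (3) be $1$-rich. A static gain robustly stabilizes the plant together with sufficiently many subsystems (3) if and only if $[\,zI-A[\theta]\ \ B[\theta]\,]$ has rank $n$ for all $|z|\ge1$ and $\theta\in\hat{\mathcal P}$. If the test fails, no linear controller has a rate below one, with any companion or with none.

Let $\operatorname{spr}$ denote the spectral radius, and put
$$\rho_\infty=\max\Big\{\operatorname{spr}\Big(\sum_{s=1}^p\xi_s\mathcal A_s\Big):(c,\xi)\text{ an ellipse of }\mathcal P\Big\}.$$

**Corollary VI.2 (Full Actuation).** If $B=I$, then $\rho_c=\rho_\infty$. If in addition $\mathcal P$ is a box with half-widths $r_s$, then
$$\rho_c=\tfrac12\max_{\xi\in\mathbb C^p,\ |\xi_s|\le r_s}\operatorname{spr}\Big(\sum_{s=1}^p\xi_s\mathcal A_s\Big).$$

*Proof.* Here $B[\theta]=\mu I$, so the rank drops only at $\mu=0$, where it drops at every eigenvalue. For a box, $\xi$ belongs to some ellipse exactly when $2|\xi_s|\le r_s$ for all $s$. ∎

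In this case, the value of a synthesis problem with *real* parameters is exactly half of a *complex* structured singular value.

**Corollary VI.3 (Delays).** If the plant input is delayed by $d\ge1$ steps, the best rate for constant parameters becomes $\max\{\rho_c,\rho_\infty\}$, for every $d$. If $B$ does not depend on $\alpha$, the delay does not change the rate.

*Proof.* Apply (11) to the plant with the delay line appended to its state. In homogeneous form, each link of the line has gain $\mu$. For $\mu\ne0$, a left eigenvector that annihilates the input matrix vanishes on the whole line, so the uncontrollable eigenvalues are unchanged. For $\mu=0$, the input matrix is zero, and the eigenvalues are $0$ and those of $A[\theta]$. Finally, a constant $B$ gives $B[\theta]=\mu B$, so that $\rho_c\ge\rho_\infty$ already. ∎

## VII. TIME-VARYING PARAMETERS AND STRONG STABILIZABILITY

A margin below one in [1] certifies stability under arbitrary parameter variation, so we now take $\mathcal S=\mathcal S_v$. Consider all laws that choose $u_t$ as a function of $x_0$ and $\alpha(0),\dots,\alpha(t-1)$. These include every deterministic nonlinear dynamic state feedback. Let $\rho_{nl}$ be the infimum of the $\rho$ for which such a law ensures $\|x_t\|\le C\rho^t\|x_0\|$ on $\mathcal S_v$.

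Let $\pi_1,\dots,\pi_q$ be the vertices of $\mathcal P$, and let $Q$ be the matrix with columns $(1,\pi_i)$. Call an affine map $w:\mathbb R^p\to\mathbb R^q$ a *weight* if $Qw(\alpha)=(1,\alpha)$ for all $\alpha$, and define
$$\Lambda=\min_w\max_{\alpha\in\mathcal P}\|w(\alpha)\|_1 .$$

**Lemma VII.1.** We have $1\le\Lambda\le\sqrt{p+1}$, and $\Lambda=1$ if and only if $\mathcal P$ is a simplex.

*Proof.* The entries of a weight sum to one, so $\Lambda\ge1$. Barycentric coordinates give equality for a simplex. Conversely, if $\Lambda=1$, an optimal weight is nonnegative on $\mathcal P$. Since $\pi_i$ is an extreme point, $w(\pi_i)=e_i$, so the vertices are affinely independent.

The maps $f\mapsto(w(\pi_j)^\top f)_j$ are exactly the projections of $\ell^q_\infty$ onto the vertex values of affine functions. Such a map has norm $\max_{\mathcal P}\|w\|_1$. By the Kadec–Snobar theorem [16], every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Here $k=p+1$. ∎

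**Theorem VII.1.** Every plant (2) satisfies
$$\rho_{nl}\le\rho_v\le\Lambda\rho_{nl}\le\sqrt{p+1}\,\rho_{nl}.$$
Moreover, $\rho_v=\rho_{nl}$ holds for all plants if and only if $\mathcal P$ is a simplex.

*Proof.* A linear controller with $y_0=0$ is one of the laws above, so $\rho_{nl}\le\rho_v$.

Now take a law with constants $C$ and $\rho$. Run it from each basis vector along the vertex sequence $\pi_{i_0},\dots,\pi_{i_{k-1}}$. Collect the states and inputs at time $k$ as the columns of $X_{i_0\cdots i_{k-1}}$ and $U_{i_0\cdots i_{k-1}}$. For an optimal weight $w$, set
$$M_k(\alpha)=\sum_{i_0,\dots,i_{k-1}}w_{i_0}(\alpha(0))\cdots w_{i_{k-1}}(\alpha(k-1))\,U_{i_0\cdots i_{k-1}} .$$
This function is multi-affine. We have $A(\alpha)=\sum_iw_i(\alpha)A(\pi_i)$, and likewise for $B$. By induction, $R_k$ is the same sum with $X$ in place of $U$. Hence $\lambda_T\le nC(\Lambda\rho)^T$, and (Thm. V.1) gives $\rho_v\le\Lambda\rho_{nl}$.

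It remains to separate the two rates when $\mathcal P$ is not a simplex. Let the columns of $H$ span $\ker Q$. Choose an affine function $\ell$ with $\ell(\mathcal P)=[-1,1]$. Let $D_i(\alpha)$ be the $q\times q$ identity with its $i$-th diagonal entry replaced by $\ell(\alpha)$. Consider the plant with blocks $f^0,\dots,f^{q+1}\in\mathbb R^q$ and dynamics
$$f^0_{t+1}=w(\alpha(t))\mathbf 1^\top f^{q+1}_t,\qquad f^1_{t+1}=f^0_t+Hu_t,$$
$$f^{i+1}_{t+1}=D_i(\alpha(t))f^i_t,\qquad 1\le i\le q .$$

First let $u_t$ minimize $\|f^0_t+Hu\|_1$. For $\alpha\in\mathcal P$, the vector $w(\alpha)$ differs from a probability vector by an element of $\ker Q$. Therefore
$$\max\Big\{\min_u\|f^0_t+Hu\|_1,\ \|f^1_t\|_1,\dots,\|f^{q+1}_t\|_1\Big\}$$
is nonincreasing. It also bounds $f^0_{t+1}$ up to a constant, so $\rho_{nl}\le1$.

Next take any companion and linear controller. Start from $f^{q+1}_0=e_1$, with all other states zero. Suppose that the parameters before time $t$ are fixed and that $z=\mathbf 1^\top f^{q+1}_t>0$. By (Lem. V.1), $u_{t+1}$ is affine in $\alpha(t)$. Thus
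$$f^1_{t+2}/z=w(\alpha(t))+Hu_{t+1}/z$$
is a weight as a function of $\alpha(t)$, and some $\alpha(t)\in\mathcal P$ gives $\|f^1_{t+2}\|_1\ge\Lambda z$.

Choose $\alpha(t+1)$ arbitrarily. Choose the next $q$ parameters with $\ell=\pm1$ so that all entries become nonnegative. Then $\mathbf 1^\top f^{q+1}_{t+q+2}\ge\Lambda z$. Repeating this cycle gives $\rho_v\ge\Lambda^{1/(q+2)}>1$. ∎

**Corollary VII.1 (Converse to the Margin Test).** Let $\mathcal P$ be a simplex and let (3) be $1$-rich. Then $\rho_{nl}<1$ if and only if, for all large $N$, the plant with the first $N$ subsystems (3) is strongly stabilizable in the sense of [1], with $T=1$ and some polytopic norm.

*Proof.* For $T=1$, the margin is the largest induced norm of the closed-loop matrix $\Gamma(\alpha)$. A margin below one therefore implies $\rho_{nl}\le\rho_v<1$.

Conversely, (Thm. VII.1) and (Thm. V.1) give a static gain with rate $\rho<1$ and some constant $C$. Pick $\lambda\in(\rho,1)$ and $k_0\geq 1$ with $C\rho^{k_0}\le\lambda^{k_0}$. Following [17], set
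$$|X|=\max_{0\le k<k_0}\ \max_{i_1,\dots,i_k}\lambda^{-k}\|\Gamma(\pi_{i_k})\cdots\Gamma(\pi_{i_1})X\| .$$
This norm is polytopic, and $|\Gamma(\pi_i)X|\le\lambda|X|$. Convexity extends the bound to all of $\mathcal P$. ∎

## VIII. APPLICATION TO THE 5-LINK CHAIN

In the example of [1], $A$ is the $5\times5$ tridiagonal Toeplitz matrix with subdiagonal $\alpha_1$, diagonal $\alpha_2$ and superdiagonal $\alpha_3$. The input matrix is $B=[\alpha_4e_1\ \ \alpha_5e_5]$, and
$$\alpha_1,\alpha_3\in[0.1,0.5],\quad\alpha_2\in[0,1],\quad\alpha_4,-\alpha_5\in[0.2,1].$$
The constrained design in [1] starts with a margin of $4$ and relies on learning.

**Proposition 1.** For this chain,
$$\rho_c=\frac{3-\sqrt5}{2}\left(\frac54+\frac{3\sqrt3}{5}\right)=0.874\ldots,$$
and the value is unchanged by any fixed input delay.

*Proof.* Let $\theta\in\hat{\mathcal P}$ and $\tau=|\mu|$. A coordinate with range $[l,h]\subset[0,\infty)$ satisfies $l+2|\xi_s|\le c_s\le h-2|\xi_s|$. Hence
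$$\tau l-(1-\tau)^2\frac{h-l}{4}\ \le\ |\theta_s|\ \le\ \tau h+(1-\tau)^2\frac{h-l}{4}. \tag{12}$$
Let $\tau_*=(3-\sqrt5)/2$, so that $(1-\tau_*)^2=\tau_*$.

For $s=1,4$ we have $h=5l$. If $\tau>\tau_*$, then (12) gives $\theta_1\theta_4\ne0$, and the chain is controllable from its first input.

If $\tau\le\tau_*$, we use that the upper bound in (12) increases with $\tau$. This gives $|\theta_1|,|\theta_3|\le0.6\tau_*$ and $|\theta_2|\le1.25\tau_*$. The eigenvalues of $A[\theta]$ are $\theta_2+2\sqrt{\theta_1\theta_3}\cos(k\pi/6)$ for $1\le k\le5$. Their moduli are at most $\tau_*(1.25+0.6\sqrt3)$.

For equality, take $\mu=\tau_*$, let $c$ be the center of the box, and let $\xi=(0.1,0.25,0.1,-0.2,0.2)$. Since $1+\tau_*^2=3\tau_*$,
$$(\theta_1,\dots,\theta_5)=\tau_*(c+3\xi)=\tau_*(0.6,\,1.25,\,0.6,\,0,\,0).$$
Then $B[\theta]=0$, so every eigenvalue counts in (11). Finally, $\rho_\infty=0.25+0.1\sqrt3<\rho_c$, and (Coro. VI.3) applies. ∎

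With enough generic stable companions, one static gain therefore stabilizes this chain for every constant parameter in its initial box. No linear controller, with any companions, has a rate below $\rho_c$. We do not know whether this particular chain needs companions to approach that rate.

## IX. CONCLUSION AND FUTURE WORK

Shared parameters are useful even without learning. Given enough generic stable companions, static feedback approaches the best rate of all linear controllers, and the convex problems (6) determine that rate. For constant parameters, the only obstruction is uncontrollability on the complexified ellipses of the polytope. For parameters that vary in a simplex, linearity costs nothing in rate.

The results concern rates only. Our construction assumes that the parameters are shared exactly and that the companions communicate without delay. Because (Lem. V.3) is qualitative, we have no bound on the number of generic companions or on the gains, and noise amplification may be large. Natural next questions are the best rate with a given number of companions, and the cost of requiring them to communicate locally.

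## REFERENCES

[1] D. Ho and J. C. Doyle, "Scalable robust adaptive control from the system level perspective," arXiv:1904.00077, 2019.

[2] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] J. Yu, D. Ho, and A. Wierman, "Online adversarial stabilization of unknown networked systems," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 7, 2023.

[4] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[5] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[6] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, 1999.

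[7] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[8] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[9] J. Qiu, "Exact decision and a surjective stabilizer atlas for affine coprime-factor segments," arXiv:2609.07733, 2026.

[10] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[11] A. Packard, "Gain scheduling via linear fractional transformations," *Syst. Control Lett.*, vol. 22, 1994.

[12] W. L. Green and E. W. Kamen, "Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems," *SIAM J. Control Optim.*, vol. 23, 1985.

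[13] D. Burns, N. Levenberg, and S. Ma'u, "Pluripotential theory for convex sets in $\mathbb R^N$," *Math. Z.*, vol. 250, 2005.

[14] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: A convex characterization," arXiv:2506.03759, 2025.

[15] W. Rudin, *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[16] M. I. Kadec and M. G. Snobar, "Some functionals over a compact Minkowski space," *Math. Notes*, vol. 10, 1971.

[17] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.
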